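# Comparing Distributions in Banach Spaces: Beyond the Rate Set by the Rademacher Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sriperumbudur, Fukumizu and Lanckriet showed that the distance between two probability measures embedded in a Banach space of type $t$ can be estimated from $n$ observations with error $O(n^{-\alpha})$, where $\alpha=1-1/t$. We strengthen this theorem for $t<2$. With no further geometric assumption, we reduce the error to $O(h^{1-2\alpha}n^{-\alpha}+n^{-1/2})$, where $h\le1$ is the unknown Hellinger distance between the measures. When the space interpolates with a Hilbert space with exponent $\theta$, we construct a confidence interval that is valid for all measures and whose length at $h=0$ is $n^{-\alpha-\theta/4}+n^{-1/2}$ up to logarithms. Two-sample testing therefore beats the rate $n^{-\alpha}$ by a power of $n$ in every uniformly convex function lattice. We show that the new exponent is optimal.

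## 1 Introduction

A standard way to compare two distributions is to map each to the mean of a feature vector and measure the distance between the two means. In a reproducing kernel Hilbert space (RKHS) this gives the maximum mean discrepancy [7]. Sriperumbudur, Fukumizu and Lanckriet [20] carried the construction over to the semi-inner-product reproducing kernel Banach spaces (s.i.p. RKBSs) of [26]. If $\mathcal B$ is such a space, with kernel $K$ and dual $\mathcal B'$, their distance is

$$\gamma_K(\mathbb P,\mathbb Q)=\Big\|\int K(\cdot,x)\,d(\mathbb P-\mathbb Q)(x)\Big\|_{\mathcal B'}.$$

Their main statistical result [20, Theorem 9] concerns the empirical measures of samples of sizes $m\ge n$. If $\mathcal B'$ has type $t$ and $\|K(\cdot,x)\|_{\mathcal B'}\le\nu$, then with probability at least $1-\delta$,

$$|\gamma_K(\mathbb P_m,\mathbb Q_n)-\gamma_K(\mathbb P,\mathbb Q)|\le C\nu\Big(n^{-\alpha}+\sqrt{\log(4/\delta)/n}\Big),\qquad \alpha:=1-\frac1t.\tag{1}$$

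The motivating application is two-sample testing, where (1) guarantees detection of distances of order $n^{-\alpha}$. For $t<2$ this is polynomially worse than in an RKHS. This paper determines how much of that loss can be avoided.

In an RKHS, the rate $n^{-1/2}$ is minimax [23, 5]. For some other integral probability metrics, the worst-case error of the plug-in estimator can be reduced by logarithmic factors at most [11, 14]. Testing is known to be easier than estimation in several concrete models. The closest results are those of Waggoner [25] on testing uniformity of a discrete distribution in $\ell^p$ distance, the closeness testers of [2, 4, 6], and the tests of Tang and Yang [22] for negative Besov norms. Hagrass, Sriperumbudur and Li [8] obtain optimal kernel tests in Hellinger distance under a smoothness condition on the alternative. These works rely on a particular norm or on regularity of the distributions. We use only the geometry of $\mathcal B'$.

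Our contributions are in Section 4. *First*, we multiply the leading term of (1) by a power of the Hellinger distance (Section 4.1). *Second*, and this is our main result, we give a data-driven error bar that is polynomially smaller than $n^{-\alpha}$ near the null hypothesis (Section 4.2). It requires an interpolation property, introduced in Section 3, which holds in all the examples of [20]. *Third*, we prove matching lower bounds (Section 4.3). Section 5 treats concrete spaces. For instance, $L^q$ features allow testing at the rate $n^{-1/2}$ whenever $q\ge3/2$, whereas (1) gives this rate only for $q\ge2$. All proofs are in the appendix.

## 2 Notation

Throughout, $\mathcal B$ is a separable s.i.p. RKBS on $\mathcal X$, that is, a uniformly convex and uniformly Fréchet differentiable RKBS. We regard $E:=\mathcal B'$ as a real space with norm $\|\cdot\|$ and dual $E^*$. The map $x\mapsto K(\cdot,x)\in E$ is measurable, and $\nu:=\sup_x\|K(\cdot,x)\|\in(0,\infty)$. Hilbert norms are written $|\cdot|$, and $\varrho_1,\varrho_2,\dots$ are independent uniform signs.

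We observe independent i.i.d. samples $X_1,\dots,X_m\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ with $m\ge n\ge2$. Procedures may be randomized and may depend on $\mathcal B$ and on the confidence level. The Hellinger distance $h\in[0,1]$ is defined by $h^2=\frac12\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$.

For $m=n$, the *separation rate* $\operatorname{sep}_n(\mathcal B)$ is the infimum of those $s$ for which some test of $\mathbb P=\mathbb Q$ against $\gamma_K(\mathbb P,\mathbb Q)\ge s$ errs with probability at most $1/4$ for every pair in either hypothesis.

Constants $C$ may change from line to line. They depend only on the parameters $t,T,\theta,\kappa$ defined below.

## 3 Preliminaries: Type and Domination by a Hilbert Space

The space $E$ has *type* $t$ if $(\mathbb E\|\sum_i\varrho_iz_i\|^2)^{1/2}\le T(\sum_i\|z_i\|^t)^{1/t}$ for some $T$ and all finite sequences $(z_i)$. By Kahane's inequality [13], this agrees with the definition in [20]. Hölder's inequality and symmetrization give

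$(a_1)$ $\mathbb E\|\sum_{i\le r}\varrho_iz_i\|^2\le T^2r^{1-2\alpha}\sum_{i\le r}\|z_i\|^2$,

$(a_2)$ $\mathbb E\|\frac1r\sum_{i\le r}Z_i-\mathbb EZ_1\|\le2Tr^{-\alpha}(\mathbb E\|Z_1\|^2)^{1/2}$ for i.i.d. $Z_i$.

Our second parameter measures how well a nonlinear map into a Hilbert space controls the norm of $E$.

**Definition 1 (Domination).** *Let $0<\theta\le1$. A Banach space $E$ is $\theta$-dominated if there are a Hilbert space $H$, a continuous map $\phi:E\to H$ with $|\phi(z)|\le\|z\|$, and a constant $\kappa$ such that*

$$\Big\|\sum_ia_iz_i\Big\|\le\kappa\Big(\sum_i|a_i|\,\|z_i\|\Big)^{1-\theta}\Big|\sum_ia_i\phi(z_i)\Big|^\theta\tag{2}$$

*for all finite sequences $a_i\in\mathbb R$, $z_i\in E$.*

For separable $E$ we take $H$ separable. The definition isolates the property of Pisier's $\theta$-Hilbertian spaces [16, 19] that we need.

**Proposition 2.** *A complex interpolation space $[E_0,E_1]_\theta$, $0<\theta<1$, with $E_1$ a Hilbert space is $\theta$-dominated. The property passes to closed subspaces, quotients and isomorphic spaces.*

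In particular, $L^q$ is $\theta$-dominated with $\theta=2\min(1/q,1-1/q)$. Pisier [16] proved that every uniformly convex Banach lattice of measurable functions is, after complexification and renorming, of the form $[E_0,L^2]_\theta$ for some $\theta>0$. All such lattices are therefore covered, together with their subspaces and quotients.

## 4 Estimation and Testing with RKBS Embeddings

We ask two questions about (1). $(\star)$ Can the error be reduced when $\mathbb P$ and $\mathbb Q$ are close? $(\star\star)$ Can the data certify such a reduction? Testing requires an answer to $(\star\star)$, since a small error is of no use to a test unless it is known to be small.

### 4.1 When can the error in (1) be reduced?

**Theorem 3 (Adaptive estimation).** *Suppose $\mathcal B'$ has type $t\in(1,2)$, and let $\delta\in(0,1/2)$. There is an estimator $\tilde\gamma$ such that for all $\mathbb P,\mathbb Q$, with probability at least $1-\delta$,*

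$$|\tilde\gamma-\gamma_K(\mathbb P,\mathbb Q)|\le C\nu\Big(h^{1-2\alpha}n^{-\alpha}+\sqrt{\log(1/\delta)/n}\Big).$$

The estimator does not know $h$. Up to a constant, the bound is never worse than (1), and for fixed $\delta$ it is of smaller order whenever $h\to0$. The plug-in estimator has no such property. For the $\ell^t$ distance between discrete distributions, with $\mathbb P=\mathbb Q$ uniform on a very large set, its error is of order $n^{-\alpha}$.

### 4.2 Confidence Intervals and Two-Sample Tests

**Theorem 4 (Certified estimation).** *Suppose $\mathcal B'$ has type $t\in(1,2)$ and is $\theta$-dominated. Let $\delta\in(0,1/2)$, $n_\delta:=n/\log(1/\delta)$ and $\vartheta:=\min(\theta,1-2\alpha)$. There are statistics $\hat\gamma$ and $\hat\Delta$ such that for all $\mathbb P,\mathbb Q$, with probability at least $1-\delta$,*

$$|\hat\gamma-\gamma_K(\mathbb P,\mathbb Q)|\le\hat\Delta\le C\nu(\log n)^c\Big(n_\delta^{-1/2}+n_\delta^{-\alpha-\theta/4}+h^{\vartheta}n_\delta^{-\alpha}\Big),\tag{3}$$

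*where $c$ is an absolute constant.*

**Corollary 5 (Testing).** *Under the same assumptions,*

$$\operatorname{sep}_n(\mathcal B)\le C\nu(\log n)^c\big(n^{-1/2}+n^{-\alpha-\theta/4}\big).$$

The alternatives in Corollary 5 are unrestricted, and may be mutually singular. The gain $\theta/4$ is added to the full exponent $\alpha$, however small $\theta$ is.

To obtain this, we apply $\phi$ to sums of observations, which are short because of the type. We then extract the part of the result that is additive in the observations. This gives a data-dependent Hilbert feature map that explains most of the sampling error, and we use it as a control variate at each of $O(\log n)$ scales.

Applying $\phi$ to single observations gives a simpler test. Its exponent matches that of Corollary 5 when $\theta=2\alpha$, and it loses no logarithm.

**Theorem 6 (A test with a fixed kernel).** *If $\mathcal B'$ is $\theta$-dominated, then $\operatorname{sep}_n(\mathcal B)\le C\nu(n^{-1/2}+n^{-3\theta/4})$.*

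### 4.3 Optimality Analysis

**Theorem 7 (Lower bounds).** *Let $1<t<2$ and $0<\theta\le2\alpha$. There is an s.i.p. RKBS on a countable set, with $\nu=1$ and an injective embedding, whose dual has type $t$ and is $\theta$-dominated, such that for some $c_0>0$ and all large $m=n$:*

*(a) $\operatorname{sep}_n(\mathcal B)\ge c_0(n^{-1/2}+n^{-\alpha-\theta/4})$.*

*(b) For $n^{-1/2}\le h_0\le1$, every estimator of $\gamma_K$ errs by at least $c_0h_0(nh_0^2)^{-\alpha-\theta/2}$, with probability at least $1/4$, for some pair with $h\le h_0$.*

*Now let $\mathcal B$ be any s.i.p. RKBS.*

*(c) Suppose there is $c_1>0$ such that for every $k$ some $x_1,\dots,x_k$ satisfy $\|\sum_ia_iK(\cdot,x_i)\|\ge c_1\|a\|_{\ell^t}$ for all $a\in\mathbb R^k$. Then $\operatorname{sep}_n(\mathcal B)\ge c_0(n^{-1/2}+n^{-3\alpha/2})$ for some $c_0>0$ and all large $n$.*

**Remark 8.** *By (a), the exponent in Corollary 5 is optimal for each pair $(t,\theta)$ above. Letting $\theta\to0$ shows that type alone guarantees no testing exponent above $\alpha$, so a second geometric parameter is necessary. In the same limit, the exponents in (b) approach those of Theorem 3. Part (c) is essentially the known lower bound for discrete closeness testing [2, 4], and is included for use in Section 5.*

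## 5 Concrete Examples

**Example 1 ($L^q$ features).** The spaces of [20, Corollary 15] have $\gamma_K(\mathbb P,\mathbb Q)=\|\int b(x,\cdot)\,d(\mathbb P-\mathbb Q)(x)\|_{L^q(\mu)}$. For $1<q<2$ we have $t=q$ and $\theta=2\alpha$, so Theorem 6 gives

$$\operatorname{sep}_n(\mathcal B)\le C\nu\big(n^{-1/2}+n^{-\frac32(1-1/q)}\big).\tag{4}$$

At $q=3/2$ this replaces $n^{-1/3}$ by $n^{-1/2}$. The test needs only the Gram matrix of

$$k(z,z')=2^{-q}\big(\|z+z'\|^q-\|z-z'\|^q\big),\tag{5}$$

which is the odd part of an energy kernel [21]; see Section A.9.

Suppose that $\mu$ is Lebesgue measure and $b(x,s)=b_0(x-s)$ with $b_0\ne0$, for instance a Gaussian. As the points $x_i$ move apart, $\|\sum_{i\le k} a_ib(x_i,\cdot)\|$ tends to $\|b_0\|\,\|a\|_{\ell^q}$, uniformly for bounded $a$. By Theorem 7(c), the rate (4) is then minimax up to constants.

**Example 2 (Mixed norms).** Let $\mathcal B'\subset L^t(L^q)$ with $1<t<2$ and $1/\alpha<q<\infty$. This space has type $t$ and is $2/q$-dominated. Corollary 5 gives the exponent $\min(\frac12,\alpha+\frac1{2q})$, which is sharp for the space constructed in Section A.8. For $q\ge3/(2\alpha)$, Theorem 6 does not improve on (1), so the gain comes from the data-dependent features.

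**Example 3 (Function lattices).** Let $\mathcal B'$ be a subspace or quotient of a uniformly convex function lattice, such as a uniformly convex Orlicz or Lorentz space. Suppose the supremum $t^*$ of its types is less than $2$. Taking $t$ close to $t^*$ in Corollary 5 gives an exponent strictly larger than $1-1/t^*$.

## 6 Conclusion & Discussion

The rate $n^{-\alpha}$ in (1) overstates the statistical cost of working in a Banach space. Estimation improves as the two distributions approach each other. For spaces of type $t$ that are $\theta$-dominated with $\theta\le2\alpha$, the worst-case testing exponent is exactly $\min(\frac12,\alpha+\frac\theta4)$.

We have not determined whether the logarithms or the power of $h$ in (3) are optimal. The estimators of Theorems 3 and 4 are also not designed to be fast. An efficient version of Theorem 4 would bear directly on the computational problem raised in [20].

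## A Appendix: Proofs

We freely use symmetrization, the contraction principle and the comparison of Rademacher and Gaussian averages [13].

### A.1 Proof of Proposition 2

A quotient map between Banach spaces has a continuous right inverse $s$ with $\|s(z)\|\le2\|z\|$ (the Bartle–Graves theorem, in the form of [15, Proposition 7.2]). Hence $\frac12\phi\circ s$ works for a quotient, with constant $2\kappa$. Subspaces and isomorphic spaces are immediate.

The space $[E_0,E_1]_\theta$ is the quotient of Calderón's space of analytic functions on the strip under $F\mapsto F(\theta)$. Let $z\mapsto F_z$ be a right inverse as above. By [3, Lemma 4.3.2], there is a probability measure $\omega$ on $\mathbb R$ such that

$$\|F(\theta)\|\le\sup_\tau\|F(i\tau)\|_{E_0}^{1-\theta}\Big(\int\|F(1+i\tau)\|_{E_1}\,d\omega(\tau)\Big)^\theta .$$

Applied to $F=\sum a_jF_{z_j}$, this gives (2) with $\kappa=2$ and $\phi(z)=\frac12F_z(1+i\,\cdot)\in L^2(\omega;E_1)$. □

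### A.2 Reduction to one sample

For $i\le n$ put $V_i=(K(\cdot,X_i)-K(\cdot,Y_i))/(2\nu)$. These are i.i.d. copies of a vector $V$ with $\|V\|\le1$ and $\gamma_K(\mathbb P,\mathbb Q)=2\nu\|\mathbb EV\|$. A *symmetrized observation* is a vector $\varrho_iV_i$.

For every bounded, odd, measurable real function $\varphi$,

$$|\mathbb E\varphi(V)|\le2h\,(\mathbb E\varphi(V)^2)^{1/2}.\tag{6}$$

Indeed, let $p$ and $\check p$ be densities of $V$ and $-V$. These laws are the images of $\mathbb P\otimes\mathbb Q$ and $\mathbb Q\otimes\mathbb P$ under the same map, so $\int(\sqrt p-\sqrt{\check p})^2\le4h^2$. Now apply Cauchy–Schwarz to $\mathbb E\varphi(V)=\frac12\int\varphi\,(\sqrt p+\sqrt{\check p})(\sqrt p-\sqrt{\check p})$.

### A.3 Proof of Theorem 3

We need an entropy bound with no logarithmic loss. It follows from Maurey's empirical method [18] and the duality theorem of [1]. The latter states that covering numbers satisfy $\log \mathsf N(A,B)\le c_2\log \mathsf N(B,c_3A^\circ)$ for every symmetric convex body $A$, where $B$ is the Euclidean ball and $c_2,c_3>0$ are universal.

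**Lemma 9.** *Let $\|z_1\|,\dots,\|z_n\|\le1$ and $\|f\|_n^2:=\frac1n\sum_if(z_i)^2$. For every integer $k\ge1$, the unit ball of $E^*$ can be covered by $e^{Ck}$ balls of $\|\cdot\|_n$-radius $Ck^{-\alpha}$.*

*Proof.* Give $\mathbb R^n$ the norm $(\frac1n\sum a_i^2)^{1/2}$, with unit ball $B$, and let $ua=\frac1n\sum a_iz_i$. Then $u^*f=(f(z_i))_i$. By duality, applied in the range of $u^*$, it suffices to show that a $25Tk^{-\alpha}$-separated subset of $u(B)$ has at most $2^{6k+1}$ points.

Draw independent uniform indices $I_1,\dots,I_k$. For $a\in B$, round each $a_{I_l}$ independently and without bias to a neighboring integer $b_l$. The vectors $b_lz_{I_l}$ are i.i.d. with mean $ua$, and $\mathbb E|b_l|\le1$, $\mathbb Eb_l^2\le5/4$. By $(a_2)$ and Markov's inequality, with probability at least $1/2$,

$$\Big\|\frac1k\sum_lb_lz_{I_l}-ua\Big\|\le12Tk^{-\alpha}\quad\text{and}\quad\sum_l|b_l|\le4k.$$

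Thus some choice of indices admits such a vector $b$ for at least half of the separated points. Distinct points have distinct vectors $b$, and there are at most $2^k\binom{5k}k\le2^{6k}$ such vectors. □

*Proof of Theorem 3.* Let $x=\log(6/\delta)$, $U_i=\varrho_iV_i$ and $\beta(U_i)=\mathbb E[\varrho_i\mid U_i]$. We may take $\beta$ odd with $|\beta|\le1$. Since $\mathbb E\beta(V)^2=\mathbb E\varrho_1\beta(U_1)=\mathbb E\beta(V)$, (6) gives $\mathbb E\beta(U_1)^2\le4h^2$.

Put $\bar V=\frac1n\sum V_i$ and $\tilde V=\frac1n\sum\beta(U_i)U_i$, both of which have mean $\mathbb EV$. By $(a_2)$ and the inequalities of McDiarmid and Bernstein, with probability at least $1-2e^{-x}$,

$$\|\tilde V-\mathbb EV\|\le4Thn^{-\alpha}+\sqrt{2x/n},\qquad\Big(\frac1n\sum_i\beta(U_i)^2\Big)^{1/2}\le C\big(h+\sqrt{x/n}\big).\tag{7}$$

Apply Lemma 9 to the $U_i$. For $0\le j\le\log_2n$, choose a $C2^{-j\alpha}$-net $\mathcal N_j$ of the unit ball of $E^*$ with $\log|\mathcal N_j|\le C2^j$. Choosing greedily from a fixed dense sequence makes the nets measurable. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, where $\mathcal N_{-1}=\{0\}$.

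Given the $U_i$, the signs $\varrho_i$ are independent, and $f(\bar V-\tilde V)=\frac1n\sum(\varrho_i-\beta(U_i))f(U_i)$. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-x}$, every link at every level $j$ has increment at most $C2^{-j\alpha}\sqrt{(2^j+x)/n}$. Since $0<\alpha<1/2$, summing along the links gives

$$|f(\bar V-\tilde V)|\le p_j:=C\big(2^{j(1/2-\alpha)}+\sqrt x\big)n^{-1/2}\qquad(f\in\mathcal N_j).$$

Following the penalization idea of [12], set $\tilde\gamma=2\nu\max_j\max_{f\in\mathcal N_j}(f(\bar V)-p_j)$. On the two events above, Cauchy–Schwarz gives, for every $j$,

$$\|\tilde V\|-C2^{-j\alpha}\big(h+\sqrt{x/n}\big)-2p_j\le\frac{\tilde\gamma}{2\nu}\le\|\tilde V\|.$$

Choose $j$ with $2^j\le\max(1,nh^2)<2^{j+1}$ and use (7). □

### A.4 Learning a Hilbert feature map

Put $A_\eta=\kappa^{1/\theta}\eta^{1-1/\theta}$ for $0<\eta<1$, and $A_1=0$. Let $\mathcal C_\eta$ be the set of $(f,w)\in E^*\times H$ such that

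$$\|f\|\le1,\qquad|w|\le A_\eta,\qquad|f(z)-\langle w,\phi(z)\rangle|\le\eta\|z\|\quad(z\in E).$$

Every $f$ with $\|f\|\le1$ occurs in such a pair. For $\eta=1$, take $w=0$. For $\eta<1$, (2) gives

$$f\Big(\sum_z a_zz\Big)\le\eta\sum_z|a_z|\|z\|+A_\eta\Big|\sum_z a_z\phi(z)\Big|$$

for finitely supported $(a_z)_{z\in E}$. Regard the left side as a functional on the pairs $(a,\sum a_z\phi(z))$. By Hahn–Banach it extends to all pairs $(a,y)$, $y\in H$, with the bound $\eta\sum|a_z|\|z\|+A_\eta|y|$. Its restriction to the pairs $(0,y)$ defines $w$.

Define a seminorm on $E\times H$ by $\|(z,y)\|_\eta=\sup_{(f,w)\in\mathcal C_\eta}(f(z)-\langle w,y\rangle)$. Then

$$\|(z,\phi(z))\|_\eta\le\eta\|z\|,\qquad\|(z,y)\|_\eta\le\|z\|+A_\eta|y|.\tag{8}$$

The next lemma replaces $\phi$ of a sum by a sum of features. Extracting a first-order term by a polynomial inequality is an idea from Pisier's bound on the $K$-convexity constant [17]. Here the law is unknown, and we replace it by two sample points in each coordinate.

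**Lemma 10.** *Let $U$ be a bounded symmetric random vector in $E$. Let $U_i,W_{i,1},W_{i,2}$ ($i\le r$) be independent copies, and put $\sigma^2=\mathbb E\|\sum_iU_i\|^2$. There is an odd map $\psi:E\to H$, determined by the $W_{i,l}$, such that $\mathbb E|\psi(U_1)|^2\le9\sigma^2/r$ and*

$$\mathbb E\Big\|\sum_{i\le r}(U_i,\psi(U_i))\Big\|_\eta\le C\eta\log^2(e/\eta)\,\sigma\qquad(0<\eta\le1).$$

*Proof.* Let $\chi_i(v)$ be the average of $\phi(v+\sum_{j\ne i}W_{j,l_j})$ over all choices $l_j\in\{1,2\}$, and set

$$\psi(v)=\frac1{2r}\sum_{i\le r}\big(\chi_i(v)-\chi_i(-v)\big).$$

Write $W_{i,0}=U_i$, $a_0=s$ and $a_1=a_2=(1-s)/2$. Consider the random polynomial

$$\Gamma(s)=\sum_{l\in\{0,1,2\}^r}\Big(\prod_ia_{l_i}\Big)\Big(\sum_iW_{i,l_i},\ \phi\Big(\sum_iW_{i,l_i}\Big)\Big)=\sum_ks^k\Gamma_k .$$

For $s\in[0,1]$ this is a convex combination, so (8) gives $\mathbb E\|\Gamma(s)\|_\eta\le\eta\sigma$. Let $y(s)=\sum s^ky_k$ be its $H$-component. The $E$-component is affine in $s$, so $\Gamma_k=(0,y_k)$ for $k\ge2$.

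Let $\phi(z_1+\dots+z_r)=\sum_S\phi_S((z_i)_{i\in S})$ be the Hoeffding decomposition under the law of $U$. Since $a_0+a_1+a_2=1$,

$$y(s)=\sum_S\sum_{l\in\{0,1,2\}^S}\Big(\prod_{i\in S}a_{l_i}\Big)\phi_S\big((W_{i,l_i})_{i\in S}\big).$$

Distinct terms involve distinct sets of variables and are therefore orthogonal. For complex $|s|=1/3$ we have $|s|^2+\frac12|1-s|^2\le1$. Hence, in the complexification of $H$,

$$\mathbb E|y(s)|^2=\sum_S\big(|s|^2+\tfrac12|1-s|^2\big)^{|S|}\,\mathbb E|\phi_S|^2\le\sigma^2 .$$

Parseval's identity on this circle gives $\mathbb E|y_k|^2\le9^k\sigma^2$.

Let $d=\lceil\log_2(2+A_\eta/\eta)\rceil\le C\log(e/\eta)$. For $0\le s\le1/6$,

$$\mathbb E\Big\|\sum_{k\le d}s^k\Gamma_k\Big\|_\eta\le\eta\sigma+A_\eta2^{-d}\sigma\le2\eta\sigma .$$

By the Markov brothers' inequality, a real polynomial $p$ of degree at most $d$ satisfies $|p'(0)|\le12d^2\max_{[0,1/6]}|p|$. By Hahn–Banach, the same holds for coefficients in any seminormed space. Using the seminorm $\mathbb E\|\cdot\|_\eta$, we obtain $\mathbb E\|\Gamma_1\|_\eta\le24d^2\eta\sigma$.

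Differentiating at $0$ shows that $\Gamma_1=\sum_i(U_i,\chi_i(U_i))$ plus a term that does not involve $U_1,\dots,U_r$. Take half the difference of its values at $(U_i)$ and $(-U_i)$, and average over the cyclic shifts of $(U_i)$. The result is $\sum_i(U_i,\psi(U_i))$, which is thus an average of vectors distributed as $\pm\Gamma_1$.

This proves the second claim, and also gives $\mathbb E|\sum_i\psi(U_i)|^2\le9\sigma^2$. Given $\psi$, these summands are i.i.d. and centered, which proves the first claim. □

We also need the features to be uniformly bounded. We achieve this by repeating the construction on the set where they are large.

**Lemma 11.** *Let $r,L\ge1$ be integers. From $2rL$ symmetrized observations one can construct an odd measurable $\psi:E\to H$ with $|\psi|\le\tau:=6Tr^{1/2-\alpha}$ such that, for fresh symmetrized observations $U_i$,*

$$\mathbb E\Big\|\sum_{i\le r}(U_i,\psi(U_i))\Big\|_\eta\le CL^2\eta\,r^{1-\alpha}\qquad(2^{-L}\le\eta\le1).$$

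*Proof.* Split the observations into batches $0,\dots,L-1$, and let $\Omega_0=E$. Suppose the batches before batch $l$ have determined a symmetric set $\Omega_l$, which has mass $p_l$ under the law of $U_1$. Conditionally on those batches, apply Lemma 10 to the law of $U_1\mathbb 1_{\Omega_l}(U_1)$, using batch $l$ with its points outside $\Omega_l$ set to zero. By $(a_1)$, $\sigma^2\le T^2r^{2-2\alpha}p_l$.

Call the resulting map $\psi^{l}$, and let $\Omega_{l+1}=\{v\in\Omega_l:|\psi^{l}(v)|>\tau\}$. By Markov's inequality, the conditional expectation of $p_{l+1}$ is at most $9\sigma^2/(r\tau^2)\le p_l/4$. Hence $\mathbb E\sqrt{p_l}\le2^{-l}$.

Set $\psi=\psi^{l}$ on $\Omega_l\setminus\Omega_{l+1}$ and $\psi=0$ on $\Omega_L$. These sets are symmetric and the maps are odd, so the contraction principle applies given all the batches. With Lemma 10, it bounds the expected contribution of the $U_i\in\Omega_l\setminus\Omega_{l+1}$ by $CL^2\eta r^{1-\alpha}2^{-l}$. By (8) and $(a_1)$, the points in $\Omega_L$ contribute at most $Tr^{1-\alpha}2^{-L}$. Summing proves the lemma. □

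### A.5 Ridge smoothing

This section uses the regularized discrepancy of [9, 8], whose discrete counterpart is the flattening of [6].

Fix an odd measurable map $\Psi$ from the unit ball of $E$ to the unit ball of a separable Hilbert space. Let $N=2^J\ge2$. Take symmetrized observations $U_1,\dots,U_N$ and observations $V_1,\dots,V_N$, all independent. Write $\mathbb E_V$ for expectation over $V$ and the $V_i$ only. For $0\le j\le J$, put $r_j=2^j$, $k_j=\lfloor r_j/2\rfloor$ and

$$M_j=I+\sum_{l\le k_j}\Psi(U_l)\otimes\Psi(U_l),\qquad a_{j,l}(v)=\langle\Psi(U_l),M_j^{-1}\Psi(v)\rangle,\qquad D_j=|M_j^{-1/2}\,\mathbb E_V\Psi(V)| .$$

For a vector-valued map $F$, let $S_jF(v)=\sum_{l\le k_j}a_{j,l}(v)F(U_l)$. Put $S_{J+1}F=F$ and $\nabla_j=S_{j+1}-S_j$. Since $S_0=0$, we have $\sum_{j\le J}\nabla_jF=F$.

For $j\le J$ we have $S_j\Psi=\Psi-M_j^{-1}\Psi$. The operators $M_j\succeq I$ increase, so the $D_j$ decrease, and

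$$|\mathbb E_V\nabla_j\Psi(V)|\le2D_j,\qquad\sum_l\big(\mathbb E_Va_{j,l}(V)\big)^2\le D_j^2 .\tag{9}$$

With $\xi_{j,i}=M_j^{-1/2}\Psi(V_i)$, define

$$\hat D_j=\Big(\frac1{N(N-1)}\sum_{i\ne i'}\langle\xi_{j,i},\xi_{j,i'}\rangle\Big)_+^{1/2},\qquad b_j=\mathbb E_V\Big\|\sum_{i\le N}\xi_{j,i}\otimes\xi_{j,i}\Big\|_{\rm op}.$$

**Lemma 12.** *(i) $\mathbb E(\hat D_j-D_j)^2\le Cr_j^{-1/2}/N$. (ii) $\mathbb Eb_j\le C(N/r_j)\log N$. (iii) $D_j\le2h\sqrt{b_j/N}$.*

*Proof.* (i) Let $B$ be the Gram matrix of $\xi_{j,1},\xi_{j,2}$, and let $s^2=\mathbb E_VB_{12}^2$. Thus $s$ is the Hilbert–Schmidt norm of $\mathbb E_V\xi_{j,1}\otimes\xi_{j,1}$.

Let $M^+=M_j+\sum_{i\le2}\Psi(V_i)\otimes\Psi(V_i)$. Let $\Pi$ be the matrix of the products $\langle\Psi(v),(M^+)^{-1}\Psi(v')\rangle$ over the points $V_1,V_2,U_1,\dots,U_{k_j}$. Since $0\preceq\Pi\preceq I$, its rows have norm at most one. Its squared entries do not depend on the signs of the points, so exchangeability gives $\mathbb E\Pi_{12}^2\le1/(k_j+1)$. The Woodbury identity gives $\Pi_{12}=B_{12}/\det(I+B)$, and $\det(I+B)\le4$. Therefore $\mathbb Es^2\le32/r_j$.

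Given the $U_l$, the U-statistic in $\hat D_j$ has mean $D_j^2$ and variance at most $4sD_j^2/N+4s^2/N^2$. For real $u$ and $D\ge0$,

$$(\sqrt{u_+}-D)^2\le|u-D^2|,\qquad D^2(\sqrt{u_+}-D)^2\le(u-D^2)^2 .$$

Use the first bound if $D_j^2\le s/N$ and the second otherwise. In both cases $\mathbb E_V(\hat D_j-D_j)^2\le8s/N$, and (i) follows.

(ii) Clearly $b_0\le N$. For $j\ge1$, split the $V_i$ into $N/k_j$ groups of size $k_j$. It suffices to bound the expected norm for the first group by $C\log N$.

The operators $u_l=\Psi(U_l)\otimes\Psi(U_l)$ and $v_l=\Psi(V_l)\otimes\Psi(V_l)$, $l\le k_j$, are i.i.d. Put $\lambda=64\log N$, $R=\lambda I+\sum_l(u_l+v_l)$ and $Z_l=R^{-1/2}(v_l-u_l)R^{-1/2}$. Swapping $u_l$ and $v_l$ leaves $R$ unchanged, so $\sum Z_l$ has the law of $\sum\varrho_lZ_l$. The $Z_l$ act on a common subspace of dimension at most $N$, and $\sum Z_l^2\preceq(2/\lambda)I$.

For fixed self-adjoint matrices of size at most $N$, [24, Theorem 1.2] states that

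$$\Pr\Big\{\lambda_{\max}\Big(\sum\varrho_lZ_l\Big)\ge x\Big\}\le N\exp\Big(-\frac{x^2}{2\|\sum Z_l^2\|_{\rm op}}\Big).$$

Take $x=1/2$. Outside an event of probability $N^{-3}$ we get $\sum v_l\preceq\lambda I+3\sum u_l\preceq\lambda M_j$. The expected norm for the group is therefore at most $\lambda+1$.

(iii) Apply (6) to $v\mapsto\langle e,M_j^{-1/2}\Psi(v)\rangle$ for unit vectors $e$. Its second moment is at most $b_j/N$. □

### A.6 Proofs of Theorem 4 and Corollary 5

We first work at confidence $3/4$. Let $L=\lceil\log_2n\rceil$, and let $N=2^J$ be the largest power of two with $(4L+2)N\le n$. For $n$ below a fixed constant, take $\hat\gamma=0$ and $\hat\Delta=2\nu$. We may thus assume $N\ge2$. Write $a\lessapprox b$ for $a\le CL^cb$ with $c$ absolute.

*Construction.* For $0\le j\le J$, build $\psi_j$ by Lemma 11 with $r=r_j$, and let $\tau_j$ be its bound. This uses fewer than $4LN$ observations. Conditionally on these, apply Section A.5 to $2N$ further observations, with

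$$\Psi=(J+1)^{-1/2}(\psi_0/\tau_0,\dots,\psi_J/\tau_J).$$

Let $F_j(v)=(v,\psi_j(v))$, and put

$$\zeta_j=(z_j,y_j)=\mathbb E_V\nabla_jF_j(V),\qquad\hat\zeta_j=\frac1N\sum_{i\le N}\nabla_jF_j(V_i).$$

By telescoping and (9),

$$\sum_jz_j=\mathbb EV,\qquad|y_j|\lessapprox r_j^{1/2-\alpha}D_j .\tag{10}$$

*A good event.* Let $\mathcal G=\{1,2^{-1},\dots,2^{-L}\}$ and $\epsilon_j=CLr_j^{-1/4}N^{-1/2}$, with $C\ge1$ large. We claim that with probability at least $3/4$, for all $j\le J$ and $\eta\in\mathcal G$,

$$|\hat D_j-D_j|\le\epsilon_j,\qquad D_j\lessapprox hr_j^{-1/2},\qquad\|\hat\zeta_j-\zeta_j\|_\eta\lessapprox\eta\,r_j^{1/2-\alpha}N^{-1/2}.\tag{11}$$

Let $g_1,g_2,\dots$ be independent standard Gaussians, and put $\omega_{j,\eta}=\mathbb E_g\|\sum_{l\le r_j}g_lF_j(U_l)\|_\eta$. The contraction principle, at the cost of a factor $\mathbb E\max_l|g_l|$, and Lemma 11 give $\mathbb E\omega_{j,\eta}\lessapprox\eta r_j^{1-\alpha}$.

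There are at most $(L+1)^2$ pairs $(j,\eta)$. By Lemma 12, Markov's inequality and a union bound, with probability at least $7/8$ the first two bounds in (11) hold, together with

$$b_j\lessapprox N/r_j,\qquad \omega_{j,\eta}\lessapprox\eta r_j^{1-\alpha}\qquad\text{for all }j,\eta.\tag{12}$$

Fix the maps $\psi_j$ and the $U_l$ so that (12) holds. Let $j'\in\{j,j+1\}$ with $j'\le J$. Symmetrization and comparison with Gaussians give

$$\mathbb E_V\Big\|\frac1N\sum_iS_{j'}F_j(V_i)-\mathbb E_VS_{j'}F_j(V)\Big\|_\eta\le\frac CN\,\mathbb E_V\mathbb E_g\Big\|\sum_{l\le k_{j'}}\Big(\sum_ig_ia_{j',l}(V_i)\Big)F_j(U_l)\Big\|_\eta .$$

Given the $V_i$, the inner sums form a Gaussian vector with $k_{j'}\le r_j$ coordinates. Its covariance is at most $\|\sum_i\xi_{j',i}\otimes\xi_{j',i}\|_{\rm op}I$, because $\sum_{l\le k_{j'}}\Psi(U_l)\otimes\Psi(U_l)\preceq M_{j'}$. Increasing a Gaussian covariance can only increase the expected seminorm. So the right side is at most

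$$C\sqrt{b_{j'}}\,\omega_{j,\eta}/N\lessapprox\eta r_j^{1/2-\alpha}N^{-1/2}.$$

The only remaining term is $S_{J+1}F_J=F_J$. Since $F_J$ is odd, symmetrization and Lemma 11 bound its expected sampling error, unconditionally, by $CL^2\eta N^{-\alpha}$. Markov's inequality and a union bound now give the third bound in (11), at a further cost of $1/8$ in probability. This proves the claim.

*The estimator.* Let $x_j=\sqrt N(\hat D_j+\epsilon_j)$, and let $\eta_j$ be the smallest element of $\mathcal G$ that is at least $\min(1,x_j^\theta)$. Since $x_j\ge2^{-L}$, we have $\eta_j\le2\min(1,x_j^\theta)$. On $(E\times H)^{J+1}$ define the seminorm

$$\Lambda\big((z'_j,y'_j)_j\big)=\sup\Big\{\sum_j\big(f(z'_j)-\langle w_j,y'_j\rangle\big):(f,w_j)\in\mathcal C_{\eta_j}\text{ for all }j\Big\},$$

and set $\hat\gamma=2\nu\Lambda((\hat\zeta_j)_j)$. Every $f$ in the unit ball of $E^*$ occurs in this supremum. By (10), $\Lambda((\zeta_j)_j)$ is therefore within $\sum_jA_{\eta_j}|y_j|$ of $\|\mathbb EV\|$. Hence

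$$\frac{|\hat\gamma-\gamma_K(\mathbb P,\mathbb Q)|}{2\nu}\le\sum_j\|\hat\zeta_j-\zeta_j\|_{\eta_j}+\sum_jA_{\eta_j}|y_j| .$$

Assume (11), which holds for all $\eta\in\mathcal G$ and so for the random $\eta_j$. If $\eta_j=1$, then $A_{\eta_j}=0$. Otherwise $\sqrt ND_j\le x_j\le\eta_j^{1/\theta}$, and (10) gives $A_{\eta_j}|y_j|\lessapprox\eta_jr_j^{1/2-\alpha}N^{-1/2}$. For suitable $C$ and $c$, it follows that

$$|\hat\gamma-\gamma_K(\mathbb P,\mathbb Q)|\le\hat\Delta:=C\nu L^cN^{-1/2}\sum_j\eta_jr_j^{1/2-\alpha}.$$

This $\hat\Delta$ is a statistic.

*Size of the error bar.* By (11), $x_j\lessapprox r_j^{-1/4}+h\sqrt{N/r_j}$. Since $\min(1,u^\theta)\le u^\vartheta$ for $u\ge0$, we get $\eta_j\lessapprox r_j^{-\theta/4}+(h^2N/r_j)^{\vartheta/2}$. Using $1\le r_j\le N$ and $\vartheta\le1-2\alpha$,

$$N^{-1/2}\eta_jr_j^{1/2-\alpha}\lessapprox N^{-1/2}+N^{-\alpha-\theta/4}+h^\vartheta N^{-\alpha}.$$

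Sum over $j$ and use $n\lessapprox N$. This proves (3) at confidence $3/4$.

*General $\delta$.* Run the construction on an odd number, of order $\log(1/\delta)$, of disjoint groups of equal size. If there are too few observations, use the trivial interval above. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the intervals contain $\gamma_K$ and have half-length at most the deterministic bound $\Delta$ just proved.

The median of the left endpoints then lies in $[\gamma_K-2\Delta,\gamma_K]$, and the median of the right endpoints lies in $[\gamma_K,\gamma_K+2\Delta]$. The midpoint and half-length of the interval between them satisfy (3). □

*Proof of Corollary 5.* Let $\Delta_0$ be the right side of (3) for $h=0$ and $\delta=1/4$. Reject if $\hat\gamma+\hat\Delta>2\Delta_0$. On the event (3), this test accepts when $\mathbb P=\mathbb Q$ and rejects when $\gamma_K(\mathbb P,\mathbb Q)>2\Delta_0$. □

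### A.7 Proof of Theorem 6

Let $\Psi(z)=\frac12(\phi(z)-\phi(-z))$. Apply (2) to the points $\pm z_i$ with coefficients $\pm a_i/2$. For every finitely supported signed measure $\pi$ on the unit ball, with total variation $\|\pi\|_1$, this gives

$$\Big\|\int z\,d\pi\Big\|\le\kappa\|\pi\|_1^{1-\theta}\Big|\int\Psi\,d\pi\Big|^\theta .\tag{13}$$

Approximating $z\mapsto(z,\Psi(z))$ by simple functions with values in its range extends (13) to all finite signed measures. The rest of the proof uses only (13).

We may assume $n\ge4$. Apply Section A.5 with $n/4<N\le n/2$. Let $\pi_j=\sum_l\mathbb E_Va_{j,l}(V)\,\delta_{U_l}$ for $j\le J$, and let $\pi_{J+1}$ be the law of $V$. By (9), $\|\pi_{j+1}-\pi_j\|_1$ is at most $2\sqrt{r_j}D_j$ for $j<J$ and at most $1+\sqrt ND_J$ for $j=J$. Also $|\int\Psi\,d(\pi_{j+1}-\pi_j)|\le2D_j$. Summing (13) over these differences gives

$$\|\mathbb EV\|\le2\kappa\Upsilon,\qquad\Upsilon:=D_J^\theta+\sum_{j\le J}r_j^{(1-\theta)/2}D_j .$$

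Define $\hat\Upsilon$ in the same way from the $\hat D_j$. By Lemma 12(i),

$$\mathbb E|\hat\Upsilon-\Upsilon|\le CN^{-3\theta/4}+CN^{-1/2}\sum_{j\le J}r_j^{1/4-\theta/2}\le\epsilon:=C\big(n^{-1/2}+n^{-3\theta/4}\big).$$

For the last step, the sum is bounded if $\theta>1/2$. If $\theta\le1/2$, use $(J+1)N^{-1/4-\theta/2}\le CN^{-3\theta/4}$.

If $\mathbb P=\mathbb Q$, then $V$ is symmetric and $\Upsilon=0$. If $\gamma_K(\mathbb P,\mathbb Q)>32\kappa\nu\epsilon$, then $\Upsilon>8\epsilon$. By Markov's inequality, rejecting when $\hat\Upsilon>4\epsilon$ errs with probability at most $1/4$ in both cases. □

### A.8 Proof of Theorem 7

*The space.* Let $q=2/\theta\ge1/\alpha$. Let $E$ be the $\ell^t$-sum of the spaces $\ell^q(\mathbb F_2^d)$ over $(b,d)\in\mathbb N^2$. It is uniformly convex, uniformly smooth and of type $t$. It is a subspace of $\ell^t(\ell^q)=[\ell^{t_0}(\ell^\infty),\ell^2(\ell^2)]_\theta$, where $1/t=(1-\theta)/t_0+\theta/2$ [3, Theorem 5.1.2]. Here $t_0\ge1$ because $\theta\le2\alpha$. So $E$ is $\theta$-dominated.

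Let $\mathcal X=\{(b,d,\omega):\omega\in\mathbb F_2^d\}$. For $x=(b,d,\omega)$, let $e(x)$ be the unit vector $2^{-d/q}((-1)^{\sigma\cdot\omega})_{\sigma\in\mathbb F_2^d}$ in block $(b,d)$. Its norming functional is a multiple of the same sign vector. The Walsh matrix is invertible, so both families have dense span.

By [26, Theorem 10] (restated as [20, Theorem 14]), these density conditions make the functions $x\mapsto f(e(x))$, $f\in E^*$, an s.i.p. RKBS with dual $E$, in which $K(\cdot,x)$ corresponds to $e(x)$. Invertibility also makes the embedding injective.

*(a)* The term $n^{-1/2}$ follows from distributions on two points with distinct features. For the other term we hide the alternative among decoys, as is done with heavy elements in [2, 4]. Our decoys are random linear subspaces.

Use $N=4n$ blocks with the same $d$, each of mass $1/N$ under both $\mathbb P$ and $\mathbb Q$. Under the null prior, the blocks are drawn independently as follows.

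- With probability $1/2$ the block is *plain*: both measures are uniform on it.
- With probability $2^{-l-2}$, $l\ge0$, it is an *$l$-decoy*: both measures are uniform on one uniformly chosen subspace of dimension $\min(l,d)$.

Under the alternative prior, plain blocks are replaced by *signal* blocks. In a signal block, $\sigma\ne0$ is drawn uniformly, $\mathbb P$ is uniform on $\{\sigma\cdot\omega=0\}$, and $\mathbb Q$ is uniform on $\{\sigma\cdot\omega=1\}$.

A signal block contributes a vector of norm $2\cdot2^{-d/q}/N$ to the difference of the embeddings. With probability $1-o(1)$ there are at least $N/4$ signal blocks, and then

$$\gamma_K(\mathbb P,\mathbb Q)\ge\tfrac12N^{-\alpha}2^{-d/q}.\tag{14}$$

Draw independent Poisson$(2n)$ numbers of points from $\mathbb P$ and $\mathbb Q$, and label them $y=0$ and $y=1$. Both numbers are at least $n$ with probability $1-o(1)$. The blocks are now independent, and each contains a Poisson$(1)$ number of labeled points.

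Suppose a block contains $j$ points $(\omega_i,y_i)$, listed in random order. Let $\mathsf U$, $\mathsf A$ and $\mathsf D_l$ be their laws in a plain, signal and $l$-decoy block. Then $\mathsf U$ is uniform and $\mathsf A\le2^j\mathsf U$. The $\chi^2$-divergence of the alternative from the null is

$$\chi_j^2=\frac14\sum\frac{(\mathsf A-\mathsf U)^2}{\frac12\mathsf U+\sum_l2^{-l-2}\mathsf D_l}.$$

If the $\omega_i$ are linearly independent, then $\mathsf A/\mathsf U=(2^d-2^j\mathbb 1_{\{y=0\}})/(2^d-1)$, which is within $2^{j+1-d}$ of $1$. Such outcomes contribute at most $2\cdot4^{j-d}$.

For $l<j$, let $u_l$ be the $\mathsf U$-probability that the $\omega_i$ have rank $l$. Each nontrivial linear relation has probability $2^{-d}$, so $\sum_{l<j}u_l\le2^{j-d}$.

Suppose $u_l>0$. Both $\mathsf U$ and $\mathsf D_l$ have uniform labels independent of the points. Both are invariant under invertible row and column operations on the matrix $(\omega_i)$, so they are constant on the outcomes of rank $l$. Under $\mathsf D_l$ the rank equals $l$ with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence $\mathsf D_l\ge\mathsf U/(4u_l)$ on these outcomes, and they contribute at most $4^j2^{l+2}u_l^2$.

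Altogether $\chi_j^2\le4\cdot32^j4^{-d}$. Averaging over $j$ bounds the divergence for one block by $4e^{31}4^{-d}$. The divergence for all the data is at most $\exp(4e^{31}N4^{-d})-1$. We can choose $2^d\asymp\sqrt N$ so that this is at most $1/4$, and then the total variation distance is at most $1/4$.

The two error probabilities of any test thus sum to at least $3/4-o(1)$. By (14), this happens at a separation of order $n^{-\alpha-1/(2q)}=n^{-\alpha-\theta/4}$.

*(b)* Use $N=\lceil nh_0^2\rceil$ blocks with $4N\le2^d<8N$. Let $\mathbb Q$ be uniform on their union. Let $\mathbb P$ have density $1+h_0(-1)^{\sigma_b\cdot\omega}$ with respect to $\mathbb Q$ on block $b$, where the $\sigma_b\ne0$ are independent and uniform. Then $h\le h_0$ and $\gamma_K(\mathbb P,\mathbb Q)=h_0N^{-\alpha}2^{-d/q}$.

For an independent copy $\sigma'$, the usual second moment computation [10] gives

$$1+\chi^2(\mathbb E_\sigma\mathbb P^n,\mathbb Q^n)=\mathbb E\Big(1+\frac{h_0^2}N\sum_b\mathbb 1_{\{\sigma_b=\sigma'_b\}}\Big)^n\le\Big(1+\frac{e-1}{2^d-1}\Big)^N\le2 .$$

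The data are therefore within total variation $1/2$ of the data for $\mathbb P=\mathbb Q$. Any estimator errs by at least $\frac12h_0N^{-\alpha}2^{-d/q}$, with probability at least $1/4$, for one of these pairs.

*(c)* Identify the $N2^d$ points used in (a) with $x_1,\dots,x_{N2^d}$. On a signal block, $\mathbb P$ and $\mathbb Q$ differ by $2/(N2^d)$ at every point. So (14) becomes $\gamma_K\ge\frac12c_1(N2^d)^{-\alpha}$, which is of order $n^{-3\alpha/2}$. The rest of the argument is unchanged. □

### A.9 The kernel in Example 1

We show that (5) has a feature map $\Psi$ satisfying (13) with $\theta=2(q-1)/q$. The statistics $\hat D_j$ depend only on inner products of features, so this justifies the claim in Example 1.

Complex $L^q$ embeds isometrically in a real $L^q$ through a multiple of $z\mapsto\operatorname{Re}(e^{i\varphi}z(s))$, $\varphi\in[0,2\pi]$. We may therefore work over $\mathbb R$. Let

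$$\Psi(z)(s,\omega)=c_q\sin(\omega z(s))\,\omega^{-(1+q)/2},\qquad\omega>0,$$

as an element of $L^2(\mu\otimes d\omega)$. The integral $\int_0^\infty(1-\cos\omega a)\omega^{-1-q}d\omega$ is proportional to $|a|^q$. A suitable $c_q$ therefore gives $\langle\Psi(z),\Psi(z')\rangle=k(z,z')$, and $|\Psi|\le1$ on the unit ball.

By homogeneity, assume $\|\pi\|_1=1$. Put $u=\int z\,d\pi$ and $v=\int|z|^q\,d|\pi|$, so that $\int v\,d\mu\le1$ and $u=0$ almost everywhere on $\{v=0\}$. Since $|\sin a-a|\le2|a|^q$,

$$\Big|\int\sin(\omega z(s))\,d\pi(z)\Big|\ge\frac{\omega|u(s)|}2\qquad\text{whenever }\omega^{q-1}\le\frac{|u(s)|}{4v(s)}.$$

Integrating over this range and applying Hölder's inequality gives

$$C\Big|\int\Psi\,d\pi\Big|^2\ge\int_{\{v>0\}}|u|^{\frac q{q-1}}v^{-\frac{2-q}{q-1}}\,d\mu\ge\Big(\int|u|^q\,d\mu\Big)^{\frac1{q-1}},$$

which is (13). □
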